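# WHICH SPLITTING ALGORITHMS TOLERATE A NONCONVEX TERM IN A CONVEX SUM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Phi$ be convex, let $\Psi$ be smooth but possibly nonconvex, and suppose that $\Phi+\Psi$ is convex and has a minimizer. Attouch, Peypouquet and Redont proved that, with a suitable constant step, their inertial forward-backward algorithm has bounded minimizing orbits on such problems. We determine how far this extends among stable, consistent linear schemes with constant coefficients that call each potential once per iteration. After a time shift, the $2\times2$ transfer matrix of the scheme must have two equal rows or two equal columns. For every other scheme and every step size, there is a problem on $\ell^2$ with a unique minimizer and an orbit whose norm grows like $k^\alpha$, $\alpha>0$, while the values decrease only like $k^{2\alpha-1}$. Conversely, under a dissipativity condition and for small steps, the two exceptional families have bounded orbits and the rate $o(1/k)$. The counterexample applies to the Douglas–Rachford algorithm, and to the forward-backward algorithm with nontrivial constant relaxation or Nesterov momentum. A variant applies to the algorithm of Attouch, Peypouquet and Redont itself, when its steps are periodic and nonconstant.

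**Key words:** Inertial forward-backward algorithm, Douglas–Rachford algorithm, Convex sum, Counterexample

**MSC2020:** 90C25, 65K05, 47J25, 93D10

## Introduction

Splitting methods minimize $\Theta=\Phi+\Psi$ on a real Hilbert space $H$ by treating the two terms separately. The basic example is the forward-backward algorithm
$$u_{k+1}=\operatorname{prox}_{\lambda\Phi}\big(u_k-\lambda\nabla\Psi(u_k)\big).\tag{FB}$$
When both terms are convex, its convergence survives many modifications. Within suitable ranges one may relax the iteration, vary the step [7], add inertia [19, 15, 13], or pass to the Douglas–Rachford algorithm [14].

By discretizing the damped system of [2], Attouch, Peypouquet and Redont [3] obtained the algorithm
$$\begin{cases}0\in \dfrac{u_{k+1}-u_k}{\lambda}+\partial\Phi(u_{k+1})+au_k-by_k,\\[2mm] 0=\dfrac{y_{k+1}-y_k}{\lambda}+\nabla\Psi(u_{k+1})-au_{k+1}+by_{k+1},\end{cases}\tag{IFB}$$
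with $a,b>0$. Their analysis requires $\Phi$ and $\Theta$ to be convex, but not $\Psi$. Suppose that $\nabla\Psi$ is $L$-Lipschitz, that $\mathcal S=\operatorname{Argmin}\Theta\ne\emptyset$, and that $0<\lambda<\min\{1/a,\,2(a+b)/(bL)\}$. Then $(u_k)$ is bounded and minimizing [3, Propositions 6 and 8]. By [3, Theorem 1], it converges weakly in each of the following cases:

i) $\mathcal S$ has one element;

ii) $\Phi$ has a weak-to-weak sequentially continuous gradient;

iii) $\nabla\Psi$ is weak-to-weak sequentially continuous;

iv) $\Psi$ is convex.

We ask which other algorithms share this tolerance. Consider the linear schemes with constant coefficients that call each potential once per iteration, as defined in Section 1. We show that only two families can have it:

* schemes of *type I*, which evaluate $\nabla\Psi$ at the outputs of the proximal step, as (IFB) does;
* schemes of *type II*, whose transfer matrices satisfy the transposed condition.

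Every other scheme has an orbit that goes to infinity and violates the rate $O(1/k)$. This happens on $\ell^2$, in case i), with two smooth potentials and an arbitrarily small $L$ (Theorem 1). Conversely, dissipative schemes of the two types have bounded orbits and the rate $o(1/k)$ when $L$ is small. Those of type II then converge weakly without any of the conditions i)–iv) (Theorem 6).

For example, consider
$$u_{k+1}=\operatorname{prox}_{\lambda\Phi}\Big(u_k+\beta_1(u_k-u_{k-1})-\lambda\nabla\Psi\big(u_k+\beta_2(u_k-u_{k-1})\big)\Big),\tag{1}$$
with $0\le\beta_1<1$ and $\beta_2\ge0$. The conclusions of [3] hold for small $\lambda L$ if and only if $\beta_2\in\{0,1\}$. We also prove that the constant step in (IFB) cannot be replaced by any nonconstant periodic sequence in $(0,1/a)$ (Theorem 12).

The closest positive results for the Douglas–Rachford and forward-backward operators assume that a multiple of $\|\cdot\|^2$ can be moved from one term to the other so as to make both convex [11, 10]. Semimonotonicity conditions on the separate operators are used in [9]. Convexity of the sum allows the compensation of curvature to depend on the point, and our examples exploit this freedom. Other known results use two gradient evaluations per iteration [21], or the Kurdyka–Łojasiewicz inequality in finite dimension [1]. The forward-reflected-backward method [17] is of type I, and the reflected method of [16, 6] is of type II. Splittings with one evaluation per operator have been classified according to their fixed points and storage in [20, 18]. We know of no earlier classification by behavior on convex sums.

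Several tools are borrowed. We describe algorithms by transfer functions as in [12], and we use a multiplier of Zames–Falb type [22]. The positive result follows the plan of [3], namely an energy estimate followed by a Liapunov sequence. Here that sequence is a Bregman distance, as in [8]. The counterexample uses the Gaussian curve that Bauschke and Tung [4] employed to build bounded orbits without a strong limit. Prescribing an orbit and then interpolating the potentials is a familiar strategy; see [5].

Section 1 defines the schemes. Section 2 contains the counterexample, and Section 3 its converse. Section 4 treats particular algorithms and periodic steps.

## 1. Standing hypotheses

For $L>0$, the problems under consideration are described by:

**Hypothesis $\mathbf H(L)$.**

* $\Phi:H\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous.
* $\Psi:H\to\mathbb R$ has an $L$-Lipschitz gradient.
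* $\Theta=\Phi+\Psi$ is convex, and $\mathcal S=\operatorname{Argmin}\Theta\neq\emptyset$.

Taking directional derivatives shows that $\partial\Theta=\partial\Phi+\nabla\Psi$.

We consider recursions on $(w_k,v_k)\in H\times H^n$, with $n\ge 0$, of the form
$$\begin{cases}x_k=w_k+\mathsf C_1v_k-\lambda_{11}f_k,& f_k=\nabla\Psi(x_k),\\ u_k=w_k+\mathsf C_2v_k-\lambda_{21}f_k-\lambda_{22}s_k,& s_k\in\partial\Phi(u_k),\\ w_{k+1}=w_k-\sigma r_k,& r_k=f_k+s_k,\\ v_{k+1}=\mathsf Av_k+\mathsf B_1f_k+\mathsf B_2s_k.\end{cases}\tag{2}$$
The coefficients are real numbers and matrices, $\sigma,\lambda_{22}>0$, and $\mathsf A$ has spectral radius less than $1$. The second line is a proximal step on $\Phi$. The first line is explicit if $\lambda_{11}=0$, and is uniquely solvable whenever $|\lambda_{11}|L<1$. An *orbit* is a solution of (2) for $k\ge0$, with any initial state.

Let $\mathcal R$ be the set of real rational functions with no pole in the closed unit disc. A function $Q(z)=\sum_{j\ge0} q_jz^j$ in $\mathcal R$ acts on sequences by $(Qy)_k=\sum_j q_jy_{k-j}$. Thus $z$ is the delay, and $\Delta=1-z$ is the backward difference. With $\lambda_{12}=0$, set
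$$K_{ij}(z)=z\,\mathsf C_i(I-z\mathsf A)^{-1}\mathsf B_j-\lambda_{ij},\qquad M_{ij}=K_{ij}-\frac{\sigma z}{1-z},\qquad P_i=K_{i1}-K_{i2}.$$
The matrix $M$ is the *transfer matrix* from $(f,s)$ to $(x,u)$. We call (2) a **scheme** if it is consistent, in the sense that
$$P_1(1)=P_2(1)=:\kappa .$$
This says that $x=u$ at an equilibrium, so that equilibria yield minimizers.

Other linear recursions with the same order of evaluations take the form (2) after a spectral decomposition of the state. It suffices that the state matrix have $1$ as a simple eigenvalue, that its other eigenvalues lie in the open unit disc, and that the four entries of $(1-z)M(z)$ have a common negative value at $z=1$.

The **lag** of a scheme is the number
$$\delta=\frac{K_{22}(1)-K_{12}(1)}{\sigma}.$$
When both potentials are affine, the iterates move asymptotically at constant velocity, and $x_k$ is $\delta$ steps ahead of $u_k$. A scheme is

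* of **type I** if $\delta\in\mathbb Z$, $\ M_{21}=z^\delta M_{11}$ and $M_{22}=z^\delta M_{12}$;
* of **type II** if $\delta\in\mathbb Z$, $\ M_{11}=z^\delta M_{12}$ and $M_{21}=z^\delta M_{22}$;
* **dissipative** if $N=(1-z)M_{22}\in\mathcal R$ satisfies $\operatorname{Re}N(z)<0$ for $|z|=1$.

When $\delta\in\mathbb Z$, replacing $(x_k,f_k)$ by $(x_{k-\delta},f_{k-\delta})$ turns the transfer matrix into
$$\widetilde M=\begin{pmatrix}M_{11}&z^\delta M_{12}\\ z^{-\delta}M_{21}&M_{22}\end{pmatrix}.$$
Type I means that $\widetilde M$ has equal rows, and type II that it has equal columns. Dissipativity concerns only the behavior of the scheme when $\Psi=0$. Since scaling $M$ is equivalent to scaling both potentials, a smallness condition on $L$ is a smallness condition on the step.

As an example, write (IFB) with the state $(u_{k-1},y_{k-2})$ and with $x_k=u_{k-1}$, and assume $\lambda a<1$. The eigenvalues of the state matrix are $1$ and $(1-\lambda a)/(1+\lambda b)$. We have $M_{1j}=zM_{2j}$ and
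$$(M_{21},M_{22})=-\frac{\lambda\,(\lambda b,\ 1+\lambda b-z)}{(1-z)\big(1+\lambda b-(1-\lambda a)z\big)}.$$
This is a scheme of type I, with $\delta=-1$. It is dissipative because, on the unit circle, the arguments of $1+\lambda b-z$ and $1+\lambda b-(1-\lambda a)z$ have the same sign and lie in $(-\pi/2,\pi/2)$.

## 2. Construction of escaping orbits

This section establishes the main result. Dissipativity is not assumed.

**Theorem 1.** *Consider a scheme that is neither of type I nor of type II, and let $L>0$. There exist $\Phi,\Psi:\ell^2\to\mathbb R$ with $L$-Lipschitz gradients such that $\Phi$ is strongly convex, $\Psi$ is concave and $C^\infty$, $\Theta$ is convex, $\mathcal S=\{0\}$, and some orbit satisfies*
$$\|u_k\|\sim k^\alpha,\qquad \Theta(u_k)-\min\Theta\sim c\,k^{2\alpha-1}\tag{3}$$
*with $\alpha\in(0,1/2)$ and $c>0$. If $\delta\notin\mathbb Z$ and $L$ is small, one can take $\alpha\ge c_0L^2$, where $c_0>0$ depends only on the scheme.*

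The proof has three parts. We first build an expanding spiral whose velocity is close to the negative gradient of a convex function. We then solve the linear relations in (2) along this spiral, keeping the points $x_k$ apart from the points $u_j$. This is where the two types must be excluded. Finally, we remove the remaining error by correcting $\Psi$ near each of these points. Subtracting the same correction from $\Phi$ leaves the sum unchanged.

### 2.1. An expanding spiral

**Lemma 2.** *Let $\alpha\in(0,1/2)$ and $L_F>0$. There exist a smooth curve $\gamma:[1,\infty)\to\ell^2$ and a convex function $F:\ell^2\to[0,\infty)$, with $L_F$-Lipschitz gradient and $F^{-1}(0)=\{0\}$, that have the following properties. Write $\nu(t)=\sqrt\alpha\,t^{\alpha-1}$ and $\nu_k=\nu(k)$.*

a) *$\|\gamma(t)\|=t^\alpha$, $\ \|\gamma'(t)\|=\nu(t)$ and $\|\gamma''(t)\|=O(\nu(t)/t)$. The function $t'\mapsto\|\gamma(t')-\gamma(t)\|$ increases on $[t,\infty)$.*

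b) *For every $R>0$, as $k\to\infty$ and uniformly for $\|v-\gamma(k)\|\le R\nu_k$,*
$$F(v)\sim\alpha k^{2\alpha-1},\qquad \|\nabla F(v)+\gamma'(k)\|\le(2\sqrt\alpha+o(1))\,\nu_k .$$

*Proof.* The Gaussian curve $\Gamma(\tau)=e^{-\tau^2/2}(\tau^j/\sqrt{j!})_{j\ge0}$ satisfies
$$\langle\Gamma(\tau),\Gamma(\tau')\rangle=e^{-(\tau-\tau')^2/2}.$$
Hence $\Gamma(\tau)$ and $\Gamma'(\tau)$ are orthonormal, and $\|\Gamma''\|$ is constant. Put $\omega=\sqrt{\alpha(1-\alpha)}$ and
$$\gamma(t)=t^\alpha\Gamma(\omega\log t),\qquad G(t)=t^{\alpha-1}(\alpha\Gamma-\omega\Gamma')(\omega\log t).$$
Then $\gamma'(t)=t^{\alpha-1}(\alpha\Gamma+\omega\Gamma')(\omega\log t)$. This gives the norms in a), together with
$$\|G(t)\|=\nu(t),\qquad\|G'(t)\|=O(\nu(t)/t),\qquad\|G(t)+\gamma'(t)\|=2\sqrt\alpha\,\nu(t).$$
With $y=\log(t'/t)$ we have
$$\|\gamma(t')-\gamma(t)\|^2=(t'^\alpha-t^\alpha)^2+2(tt')^\alpha\big(1-e^{-\omega^2y^2/2}\big),$$
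which completes a). We also have
$$\langle G(t'),\gamma(t)\rangle=\alpha t^{2\alpha-1}\big(1+(1-\alpha)y\big)e^{-(1-\alpha)y}e^{-\omega^2y^2/2}\le\alpha t^{2\alpha-1}e^{-\omega^2y^2/2},\tag{4}$$
with equality when $t'=t$.

Let $\mathcal C$ be the closed convex hull of the bounded set
$$\{G(t):t\ge1\}\cup\{\pm\Gamma(\tau):0\le\tau\le1\},$$
and define
$$F(v)=\max_{g\in\mathcal C}\Big\{\langle g,v\rangle-\frac{\|g\|^2}{2L_F}\Big\}.$$
This function is convex. Its gradient is the maximizer $\operatorname{Proj}_{\mathcal C}(L_Fv)$, which is $L_F$-Lipschitz. Since $0\in\mathcal C$, we have $F\ge F(0)=0$. If $v\ne0$, the entire function $\sum_j v_j\tau^j/\sqrt{j!}$ does not vanish identically on $[0,1]$. Thus $\langle g,v\rangle>0$ for some $g\in\mathcal C$, and a small multiple of $g$ shows that $F(v)>0$.

To prove b), take any sequence $v^k=\gamma(k)+O(\nu_k)$, and put $m_k=\alpha k^{2\alpha-1}$. We have $\nu_k=o(m_k)$, and $\langle\Gamma(\tau),\gamma(k)\rangle=o(m_k)$ uniformly for $\tau\in[0,1]$. Therefore (4) gives $F(v^k)\sim m_k$.

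We claim that every maximizer $\hat g_k$ of the linear form $\langle\cdot,v^k\rangle$ on $\mathcal C$ satisfies
$$\hat g_k=G(k)+o(\nu_k).\tag{5}$$
Fix $\eta\in(0,1)$. Let $\mathcal C_1$ be the closed convex hull of the points $G(t)$ with $|\log(t/k)|\le\eta$, and let $\mathcal C_2$ be that of the other generators. Both sets are weakly compact, so $\mathcal C=\operatorname{conv}(\mathcal C_1\cup\mathcal C_2)$. On $\mathcal C_2$ the linear form is at most $(e^{-\omega^2\eta^2/2}+o(1))m_k$, whereas at $G(k)$ it equals $(1+o(1))m_k$. Hence $\hat g_k\in\mathcal C_1$ for large $k$. The set $\mathcal C_1$ lies within $C\eta\nu_k$ of $G(k)$, with $C$ independent of $\eta$ and $k$. This proves (5).

Now let $g_k=\nabla F(v^k)$. Comparing $g_k$ with $\hat g_k$ in the definition of $F$ gives $\|g_k\|\le\|\hat g_k\|=O(\nu_k)$. Moreover, $g_k$ maximizes $\langle\cdot,v^k-g_k/L_F\rangle$ on $\mathcal C$. Applying (5) to the sequence $v^k-g_k/L_F$ yields $g_k=G(k)+o(\nu_k)$, and b) follows. ∎

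### 2.2. Local corrections

**Lemma 3.** *There is an absolute constant $C_0\ge1$ with the following property. Let $B(c_j,R_j)$ be pairwise disjoint open balls in a Hilbert space, with bounded radii and $\|c_j\|\to\infty$. If $\|p_j\|\le\eta R_j$ for all $j$, there is a $C^\infty$ function $\psi$ such that $\|\nabla^2\psi\|\le C_0\eta$ and $\nabla\psi=p_j$ on $B(c_j,R_j/2)$.*

*Proof.* Fix a smooth function $\chi$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1/2,\infty)$. Take
$$\psi(v)=\sum_j\chi\big(\|v-c_j\|^2/R_j^2\big)\langle p_j,v-c_j\rangle .$$
The sum is locally finite and its terms have disjoint supports. By scaling, the $j$-th term has Hessian bounded by $C_0\|p_j\|/R_j$. ∎

**Lemma 4.** *Let $d>0$ and $t_{j+1}\ge t_j+d$. Suppose that $\|c_j-\gamma(t_j)\|\le d\nu(t_j)/10$ for large $j$, and that $R_j\sim d\nu(t_j)/3$. Then the balls $B(c_j,R_j)$ are pairwise disjoint from some index on.*

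*Proof.* Since $\nu$ decreases, Lemma 2 a) gives, for all $i>j$ with $j$ large,
$$\|c_i-c_j\|\ge\|\gamma(t_j+d)-\gamma(t_j)\|-\tfrac15d\nu(t_j)=\big(\tfrac45+o(1)\big)d\nu(t_j)>R_i+R_j.\qquad∎$$

### 2.3. Prescribing the orbit

We work in the real Hilbert space $\ell^2\oplus\mathbb C$, which is isometric to $\ell^2$. It suffices to treat small $L$. Put $m=L/3$. The exponent $\alpha$ will be chosen last, and no constant selected in this subsection depends on it.

We prescribe $w_k$ and $f_k$ for $k\ge1$, and set
$$r_k=(w_k-w_{k+1})/\sigma,\qquad s_k=r_k-f_k.$$
Starting from $v_1=0$, the linear relations in (2) then define $v_k$, $x_k$ and $u_k$. With all sequences extended by zero,
$$x=w+P_1f+K_{12}r,\qquad u=w+P_2f+K_{22}r.\tag{6}$$

Let $|\zeta|=1$ and $\varphi_k=\nu_k\zeta^{-k}$. The coefficients of any $Q\in\mathcal R$ decay exponentially. Hence $Q$ maps $o(\nu_k)$ sequences to $o(\nu_k)$ sequences, and Taylor's formula gives, up to errors $o(\nu_k)$,
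$$(Q\gamma)_k=Q(1)\gamma(k)-Q'(1)\gamma'(k),\qquad(Q\gamma')_k=Q(1)\gamma'(k),\qquad(Q\varphi)_k=Q(\zeta)\varphi_k.\tag{7}$$

*The component in $\ell^2$.* Take
$$w_k=(1+m\kappa)\gamma(k),\qquad f_k=-m\big(\gamma(k)+\tau_1\gamma'(k)\big),\qquad \tau_1=\frac{mP_1'(1)}{1+m\kappa}-\frac{K_{12}(1)}\sigma .$$
By (6) and (7),
$$x_k=\gamma(k+\tau_1)+o(\nu_k),\qquad u_k=\gamma(k+\tau_2)+o(\nu_k),\tag{8}$$
where
$$\tau_i=mP_i'(1)-m\kappa\tau_1-(1+m\kappa)K_{i2}(1)/\sigma.$$
For $i=1$ this formula agrees with the definition of $\tau_1$. Set
$$\delta_m=\tau_1-\tau_2=(1+m\kappa)\delta+m(P_1-P_2)'(1),\qquad\Lambda=\frac{1+m\kappa}\sigma-m\delta_m .$$
Then
$$f_k+mx_k=o(\nu_k),\qquad s_k-mu_k=-\Lambda\gamma'(k)+o(\nu_k).\tag{9}$$
As $m\to0$, we have $\delta_m\to\delta$ and $\Lambda\to1/\sigma$. We take $m$ so small that $\frac1{2\sigma}\le\Lambda\le\frac2\sigma$ and $|\delta_m-\delta|\le\frac1{20}$. If $\delta\notin\mathbb Z$, we also require $|\delta_m-\delta|\le\frac12\operatorname{dist}(\delta,\mathbb Z)$.

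*The component in $\mathbb C$.* If $\delta\notin\mathbb Z$, we take this component to be zero and put $\mu=m$. If $\delta\in\mathbb Z$, formula (8) may fail to separate $x_{k-\delta}$ from $u_k$, so we add a small oscillation.

**Lemma 5.** *Suppose that $\delta\in\mathbb Z$ and that the scheme is of neither type. There exist $\zeta\ne1$ on the unit circle, $\mu\in\{m,m/2\}$ and $(\hat f,\hat s)\in\mathbb C^2$ such that $(\hat x,\hat u)^T=\widetilde M(\zeta)(\hat f,\hat s)^T$ satisfies*
$$\hat f+m\hat x=(m+\mu)\hat u-\hat s\qquad\text{and}\qquad\hat x\neq\hat u.\tag{10}$$

*Proof.* The entries of $\widetilde M$ are rational, so we can choose $\zeta\neq1$ on the circle such that $\widetilde M(\zeta)$ has distinct rows and distinct columns. Since the rows differ, the equation $\hat x=\hat u$ defines a complex line in $\mathbb C^2$.

For each $\mu$, the solutions of the equation in (10) form a nonzero subspace. If the assertion fails, this subspace is that line for both values of $\mu$. A nonzero vector on the line then satisfies $\hat f+\hat s=\mu\hat u$ for both values. Hence $\hat f+\hat s=0$ and $\hat x=\hat u=0$. This means that the columns are equal, a contradiction. ∎

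Write $\hat p=\hat f+m\hat x$. After scaling $(\hat f,\hat s)$, we may assume
$$0<|\hat x-\hat u|\le\frac1{20},\qquad|\hat p|\le\frac m{12C_0}.$$
As components in $\mathbb C$, take
$$f_k=\zeta^{-\delta}\hat f\varphi_k,\qquad w_k=-\frac{\sigma\zeta}{1-\zeta}\big(\zeta^{-\delta}\hat f+\hat s\big)\varphi_k .$$
By (6) and (7), these components satisfy
$$(f_{k-\delta},\,s_k,\,x_{k-\delta},\,u_k)=(\hat f,\hat s,\hat x,\hat u)\,\varphi_k+o(\nu_k).\tag{11}$$

### 2.4. Proof of Theorem 1

From now on, $x_k,u_k,f_k,s_k$ denote the full vectors in $\ell^2\oplus\mathbb C$, and only large indices are considered. Set
$$d=\begin{cases}\operatorname{dist}(\delta,\mathbb Z)/6&\text{if }\delta\notin\mathbb Z,\\ |\hat x-\hat u|/3&\text{if }\delta\in\mathbb Z,\end{cases}\qquad\quad\sqrt\alpha=\frac{md}{12C_0\Lambda}.$$
For small $m$ we have $\alpha<1/2$. If $\delta\notin\mathbb Z$, then also $\alpha\ge c_0L^2$. Apply Lemma 2 with this $\alpha$ and with $L_F=m/\Lambda$, and define
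$$\Theta(v,\xi)=\Lambda F(v)+\frac\mu2|\xi|^2 .$$
This function is convex, its gradient is $m$-Lipschitz, and its only minimizer is $0$.

We first choose a correction $\psi_1$, and check that the balls $B(x_k,d\nu_k)$ and $B(u_k,d\nu_k)$ form a pairwise disjoint family.

**Case $\delta\notin\mathbb Z$.** Take $\psi_1=0$. The numbers $k+\tau_1$ and $k+\tau_2$, arranged in increasing order, have gaps of at least $3d$. Disjointness follows from (8) and Lemma 4.

**Case $\delta\in\mathbb Z$.** By (8) and Lemma 4, applied to the first components, the balls $B(u_k,\nu_k/3)$ are disjoint. Lemma 3 gives $\psi_1$ with
$$\|\nabla^2\psi_1\|\le m/4,\qquad\nabla\psi_1=(0,\hat p\varphi_k)\ \text{ on }B(u_k,\nu_k/6).$$
By (8) and (11),
$$(3d-o(1))\,\nu_k\le\|x_{k-\delta}-u_k\|\le\big(\tfrac1{10}+o(1)\big)\nu_k .$$
Thus $x_{k-\delta}\in B(u_k,\nu_k/6)$. The two small balls centered at $x_{k-\delta}$ and $u_k$ are disjoint, and both lie in $B(u_k,\nu_k/3)$. So the whole family is disjoint.

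In both cases, put $\Psi_1=-\frac m2\|\cdot\|^2+\psi_1$. Use (9) and Lemma 2 b) for the first component, and (10) and (11) for the second. They give
$$\|f_k-\nabla\Psi_1(x_k)\|=o(\nu_k),\qquad\|\nabla\Theta(u_k)-s_k-\nabla\Psi_1(u_k)\|\le(2\Lambda\sqrt\alpha+o(1))\,\nu_k .$$
Both residuals are eventually at most $3\Lambda\sqrt\alpha\,\nu_k=\frac m{4C_0}\,d\nu_k$. Lemma 3, applied to the small balls, provides $\psi_2$ with $\|\nabla^2\psi_2\|\le m/4$ whose gradients at $x_k$ and $u_k$ are exactly these residual vectors. Define
$$\Psi=\Psi_1+\psi_2,\qquad\Phi=\Theta-\Psi .$$
Then $-\frac{3m}2I\preceq\nabla^2\Psi\preceq-\frac m2I$. Hence $\Phi$ is strongly convex, and both gradients are $L$-Lipschitz.

By construction, $\nabla\Psi(x_k)=f_k$ and $\nabla\Phi(u_k)=s_k$ for all large $k$. A tail of the prescribed sequence is therefore an orbit. Finally, (3) follows from (8), (11) and Lemma 2, with $c=\Lambda\alpha$. ∎

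**Remark.** Given $\eta\in(0,1/2)$, one can decrease $|\hat p|$ and $\alpha$ so that both corrections have Hessians bounded by $\eta m/2$. Then $\Phi-\frac{(1-\eta)m}2\|\cdot\|^2$ and $\Psi+\frac{(1+\eta)m}2\|\cdot\|^2$ are convex. Escape thus occurs arbitrarily close to the setting of uniform compensation.

## 3. Asymptotic analysis of dissipative schemes

We now prove the converse, together with a bound on the speed of escape.

**Theorem 6.** *For each dissipative scheme there exist $L_0,C>0$ such that, in any Hilbert space and under $\mathbf H(L)$ with $L\le L_0$, every orbit has the following properties.*

a) *$\|u_k\|=O(k^{CL^2})$ and $\Theta(u_k)-\min\Theta=O(k^{CL^2-1})$.*

b) *If the scheme is of type I or II, then $(u_k)$ is bounded, and $\Theta(u_k)-\min\Theta$ is summable and $o(1/k)$.*

c) *If the scheme is of type II, or if it is of type I and one of the conditions i)–iv) holds, then $(u_k)$ converges weakly to a point of $\mathcal S$.*

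We first derive an energy inequality. We then introduce a Liapunov-type sequence. Up to summable terms, its growth is governed by the difference between the gradients of $\Psi$ at the two evaluation points. For the two types, this difference turns out to be summable as well.

Throughout the section, $L\le1$ is small in terms of the scheme. The positive constants $C$ and $c$ depend only on the scheme, while $C'$ may also depend on the orbit and on a chosen minimizer. We write
$$E_k=\Theta(u_k)-\min\Theta,\qquad g_k=s_k+\nabla\Psi(u_k)\in\partial\Theta(u_k).$$

### 3.1. Energy estimates

For $k<0$, put $x_k=x_0$, $w_k=w_0$, $f_k=f_0$ and $s_k=-f_0$. Then $r_k=0$ for $k<0$, and $w_{k+1}=w_k-\sigma r_k$ on all of $\mathbb Z$.

Fix $\vartheta_0<\vartheta<1$, with $\vartheta_0$ larger than the spectral radius of $\mathsf A$. All elements of $\mathcal R$ used below have coefficients $O(\vartheta_0^j)$. We write $\simeq$ for equality, at nonnegative indices, up to a term of norm at most $D\vartheta_0^k$. Finitely many such relations occur, so a single number $D>0$, depending on the orbit, serves for all of them. Solving the last line of (2) gives
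$$x\simeq w+P_1f+K_{12}r,\qquad u\simeq w+P_2f+K_{22}r.\tag{12}$$
Hence, for $k\ge1$,
$$\Delta x\simeq(1-z)M_{12}\,r+P_1\Delta f,\qquad\Delta u\simeq Nr+P_2\Delta f.\tag{13}$$

Define
$$\rho_k=D\vartheta^k+\sum_{j=0}^k\vartheta^{k-j}\|r_j\|.$$
Since $\rho_j\le\vartheta^{j-k}\rho_k$ for $0\le j\le k$, we have
$$\sum_{j=0}^k\vartheta_0^{k-j}\rho_j\le C\rho_k.\tag{14}$$
Now $\|\Delta f_k\|\le L\|\Delta x_k\|$. By (13) and (14), the number $S_n=\max_{0\le k\le n}\|\Delta f_k\|/\rho_k$ satisfies $S_n\le CL(1+S_n)$. For small $L$ this gives $\|\Delta f_k\|\le CL\rho_k$. Since $P_i-\kappa$ is divisible by $1-z$ in $\mathcal R$, relations (12)–(14) yield
$$\|\Delta u_k\|+\|x_k-u_k\|+\|w_k-u_k+\kappa\nabla\Psi(u_k)\|\le C\rho_k,\qquad\|g_k-r_k\|\le CL\rho_k,\tag{15}$$
the term $\Delta u_k$ being omitted when $k=0$.

**Proposition 7.** *For $0\le k\le n$,*
$$E_n+c\sum_{j=k}^n\rho_j^2\le E_k+C\rho_k^2.\tag{16}$$

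*Proof.* Let $y_j=r_j$ for $k<j\le n$, and $y_j=0$ otherwise. For $k<j\le n$, the convexity of $\Theta$, together with (13) and (15), gives
$$E_j-E_{j-1}\le\langle g_j,\Delta u_j\rangle\le\langle y_j,(Ny)_j\rangle+C\vartheta^{j-k}\rho_k\|y_j\|+CL\rho_j^2 .$$
By Parseval's identity and dissipativity,
$$\sum_j\langle y_j,(Ny)_j\rangle\le-c\|y\|_{\ell^2}^2.$$
By Young's convolution inequality,
$$\sum_{j=k}^n\rho_j^2\le C\big(\rho_k^2+\|y\|_{\ell^2}^2\big).$$
Sum the first inequality over $j$. For small $L$, the error terms can be absorbed into $-c\|y\|^2_{\ell^2}$ and $C\rho_k^2$, which gives (16). ∎

In particular, $(\rho_k)\in\ell^2$. Inequality (16) also gives $\limsup E_k\le\liminf E_k$, so $(E_k)$ converges. Put
$$T_k=\sum_{j\ge k}\rho_j^2,\qquad U_n=\sum_{k=0}^n(E_k+\rho_k^2).$$
Then (16) implies
$$(n+1)E_n\le CU_n,\qquad\sum_{k=0}^n(k+1)\rho_k^2\le\sum_{k=0}^nT_k\le CU_n.\tag{17}$$

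### 3.2. A Liapunov-type sequence

Let $l$ be an integer. We shall use only $l=0$ and $l=\delta$. Define
$$\tilde r_k=s_k+f_{k-l},\qquad e_k=g_k-\tilde r_k=\nabla\Psi(u_k)-\nabla\Psi(x_{k-l}),$$
$$p=w+\sigma z\frac{1-z^l}{1-z}f,\qquad h=\tfrac12\|\cdot\|^2-(\kappa-\sigma l)\Psi .$$
Then $p_{k+1}=p_k-\sigma\tilde r_k$. The factor multiplying $f$ is a Laurent polynomial with value $\sigma l$ at $z=1$. By (15) and the bound on $\Delta f$, the sequences $g_k$, $\tilde r_k$ and $p_k-\nabla h(u_k)$ are therefore square summable.

For small $L$, the function $h$ is $\frac12$-strongly convex, so its conjugate $h^*$ has a $2$-Lipschitz gradient. For $q\in\mathcal S$, set
$$V_k=V_k(q)=h^*(p_k)-\langle p_k,q\rangle+h(q),\qquad\bar u_k=\nabla h^*(p_k).$$
Then $V_k\ge\frac14\|\bar u_k-q\|^2$, and $\bar u_k-u_k$ is square summable.

**Proposition 8.** *There is a summable sequence $\varepsilon_k\ge0$ such that*
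$$V_{k+1}-V_k+\sigma E_k\le2\sigma\|e_k\|\sqrt{V_k}+\varepsilon_k.\tag{18}$$

*Proof.* The descent lemma for $h^*$ gives
$$V_{k+1}-V_k\le-\sigma\langle\tilde r_k,\bar u_k-q\rangle+\sigma^2\|\tilde r_k\|^2 .$$
Substitute $\tilde r_k=g_k-e_k$ and use $\langle g_k,u_k-q\rangle\ge E_k$. This yields (18) with $\varepsilon_k=\sigma\|g_k\|\|\bar u_k-u_k\|+\sigma^2\|\tilde r_k\|^2$. ∎

### 3.3. The gradient mismatch

**Proposition 9.** *If the scheme is of type I or II and $l=\delta$, then*
$$\sum_{k=0}^nk^2\|e_k\|^2\le C'(1+U_n)\qquad\text{for all }n.$$

*Proof.* We have $(1-z^\delta)w=-\sigma z\frac{1-z^\delta}{1-z}\,r$. Thus (12) gives
$$u-z^\delta x\simeq(M_{21}-z^\delta M_{11})f+(M_{22}-z^\delta M_{12})s.\tag{19}$$
For type I, the right-hand side vanishes. Then $e_k$ decays exponentially, and the assertion follows.

Now assume type II. Since $M_{22}(0)\ne0$ and $M_{21}$ has no pole at $0$, we have $\delta\ge0$. Hence $\tilde r_k=0$ for $k<0$, and $\|\tilde r_k\|\le C\rho_k$. By the definition of $\delta$, the function $M_{22}-z^\delta M_{12}$ vanishes at $1$, so it equals $(1-z)Q$ for some $Q\in\mathcal R$. From (12) and (19) we obtain
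$$\Delta u\simeq N\tilde r,\qquad u-z^\delta x\simeq Q\Delta\tilde r.\tag{20}$$
It remains to estimate $\Delta\tilde r$.

*Step 1: a multiplier.* For $\beta\in[\vartheta,1)$, define
$$(Z\xi)_j=\xi_j-(1-\beta)\sum_{i\ge0}\beta^i\xi_{j+1+i},\qquad\text{that is,}\quad Z(z)=\frac{1-z^{-1}}{1-\beta z^{-1}} .$$
At $z=e^{it}$ we have
$$|1-\beta z|^2\operatorname{Re}(ZN)=(1+\beta)(1-\cos t)\operatorname{Re}N-(1-\beta)\sin t\,\operatorname{Im}N .$$
The coefficients of $N$ are real and decay exponentially, so $|\operatorname{Im}N|\le C|\sin t|$. Also $\sin^2t\le2(1-\cos t)$. By dissipativity, we can therefore fix $\beta$ close to $1$, depending only on the scheme, such that
$$\operatorname{Re}(ZN)\le-c|1-z|^2\qquad\text{for }|z|=1.\tag{21}$$

*Step 2: convexity.* Let
$$J_j=(1-\beta)\sum_{i\ge0}\beta^iE_{j+1+i}-E_j .$$
Then $J_j\to0$ and $J_{j-1}=E_j-E_{j-1}+\beta J_j$. Averaging the subgradient inequalities at $u_j$ gives
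$$J_j\ge\Big\langle g_j,\sum_{i\ge0}\beta^i\Delta u_{j+1+i}\Big\rangle .$$
Consequently,
$$\langle g_j,(Z\Delta u)_j\rangle\ge E_j-E_{j-1}-(1-\beta)J_j=J_{j-1}-J_j.$$
Put $R_k=\sum_{j\ge k}\beta^{j-k}\rho_j^2$. Summing over $j>k$ and using (15), we get
$$\sum_{j>k}\langle g_j,(Z\Delta u)_j\rangle\ge J_k\ge-CR_k.\tag{22}$$

*Step 3: a tail estimate.* Fix $k\ge0$. Let $y_j=\tilde r_j$ for $j>k$ and $y_j=0$ otherwise, and set $X=\|\Delta y\|_{\ell^2}$. For $j>k$ we have $g_j=y_j+e_j$. By (14) and (20), we also have
$$\|(Z\Delta u)_j-(ZNy)_j\|\le C\vartheta^{j-k}\rho_k,\qquad\|e_j\|\le L\|(Q\Delta y)_j\|+C\vartheta^{j-k}\rho_k .$$
Parseval's identity and (21) give
$$\sum_j\langle y_j,(ZNy)_j\rangle\le-cX^2,\qquad\|ZNy\|_{\ell^2}\le CX.$$
Inserting these bounds into (22), we find
$$cX^2\le CR_k+C(LX+\rho_k)(X+\rho_k).$$
For small $L$, it follows that $X^2\le CR_k$. Hence
$$\sum_{j>k}\|e_j\|^2\le CR_k .$$
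Sum this inequality over $k\ge i$, using $\sum_{k\ge i}R_k\le CT_i$, and then over $0\le i\le n$. Each term $\|e_j\|^2$ with $j\le n$ is counted $j(j+1)/2$ times. The assertion now follows from (17). ∎

### 3.4. Proof of Theorem 6

**Part a).** Take $l=0$, so that $\|e_k\|\le CL\rho_k$. For every $\eta>0$,
$$2\sigma\|e_k\|\sqrt{V_k}\le\eta(k+1)\rho_k^2+\frac{CL^2}\eta\,\frac{V_k}{k+1}.$$
Sum (18), apply (17), and choose $\eta$ small in terms of the scheme. This gives
$$V_{n+1}+\frac\sigma2U_n\le C'+CL^2\sum_{k=0}^n\frac{V_k}{k+1}.$$
By the discrete Gronwall lemma, the right-hand side is $O(n^{CL^2})$. The bound on $V_n$ controls $\|u_n\|$, and (17) controls $E_n$.

**Part b).** Take $l=\delta$, and let $Y_n=1+U_n+\max_{k\le n+1}V_k$. For $1\le i<n$, Proposition 9 and the Cauchy–Schwarz inequality give
$$\sum_{i<k\le n}\|e_k\|\le C'i^{-1/2}\sqrt{Y_n}.\tag{23}$$
Summing (18) up to each index $j\le n$, we obtain
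$$Y_n\le C'_i+C'i^{-1/2}Y_n,$$
where $C'_i$ is independent of $n$, and $C'$ is independent of both $i$ and $n$. Choosing $i$ large shows that $(Y_n)$ is bounded. Hence $(u_k)$ is bounded and $\sum E_k<\infty$. Averaging (16) over $n/2\le k\le n$ gives $nE_n\to0$.

**Part c).** By (23), $\sum\|e_k\|<\infty$. Thus (18) shows that $V_k(q)$ converges for every $q\in\mathcal S$. Taking differences, we see that $\langle\nabla h(u_k),q-q'\rangle$ converges for all $q,q'\in\mathcal S$.

Every weak cluster point of $(u_k)$ lies in $\mathcal S$, which settles case i). In the other cases, we check that
$$u_{k_j}\rightharpoonup q\quad\Longrightarrow\quad\nabla h(u_{k_j})\rightharpoonup\nabla h(q).$$

* For type II, evaluating $M_{21}-z^\delta M_{22}=0$ at $z=1$ gives $\kappa=\sigma\delta$. So $\nabla h$ is the identity.
* In case ii), $\nabla\Psi(u_{k_j})=g_{k_j}-\nabla\Phi(u_{k_j})\rightharpoonup-\nabla\Phi(q)=\nabla\Psi(q)$.
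* In case iii), the implication is immediate.
* In case iv), since $-\nabla\Psi(q)\in\partial\Phi(q)$,
$$\tfrac1{2L}\|\nabla\Psi(u_k)-\nabla\Psi(q)\|^2\le\Psi(u_k)-\Psi(q)-\langle\nabla\Psi(q),u_k-q\rangle\le E_k\to0 .$$

Any two weak cluster points $q,q'$ therefore satisfy $\langle\nabla h(q)-\nabla h(q'),q-q'\rangle=0$. By strong convexity, $q=q'$. ∎

Theorems 1 and 6 together give the classification.

**Corollary 10.** *For a dissipative scheme on $H=\ell^2$, the following are equivalent.*

1. *For some $L>0$, all orbits on all problems satisfying $\mathbf H(L)$ have $(u_k)$ bounded.*
2. *For some $L>0$, each such orbit satisfies $\Theta(u_k)-\min\Theta=O(1/k)$.*
3. *The scheme is of type I or of type II.*

*If $\delta\notin\mathbb Z$, the worst polynomial growth exponent of $\|u_k\|$ is of exact order $L^2$ as $L\to0$.*

## 4. Applications

### 4.1. Relaxation, inertia and Douglas–Rachford splitting

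The *relaxed forward-backward algorithm*, with parameter $\theta>0$, is
$$u_k=\operatorname{prox}_{\lambda\Phi}\big(x_k-\lambda\nabla\Psi(x_k)\big),\qquad x_{k+1}=x_k+\theta(u_k-x_k).\tag{24}$$
The *Douglas–Rachford algorithm*, with $\theta>0$ and $\lambda L<1$, is
$$x_k=\operatorname{prox}_{\lambda\Psi}(w_k),\qquad u_k=\operatorname{prox}_{\lambda\Phi}(2x_k-w_k),\qquad w_{k+1}=w_k+\theta(u_k-x_k).\tag{25}$$

**Corollary 11.** *For every step $\lambda>0$, the conclusion of Theorem 1 holds for:*

* *algorithm (24) with $\theta\ne1$;*
* *algorithm (25) with any $\theta>0$;*
* *algorithm (1) with $\beta_1\in[0,1)$ and $\beta_2\in(0,\infty)\setminus\{1\}$.*

*For $\beta_1\in[0,1)$, algorithm (1) is dissipative. It is of type I when $\beta_2=0$, and of type II when $\beta_2=1$.*

*Proof.* Algorithms (24) and (25) have the form (2) with $n=0$ and $\sigma=\theta\lambda$. Their matrices $K$ are, respectively,
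$$-\lambda\begin{pmatrix}0&0\\1&1\end{pmatrix}\qquad\text{and}\qquad-\lambda\begin{pmatrix}1&0\\2&1\end{pmatrix}.$$
Both are consistent. Both have $\delta=-1/\theta<0$, which excludes type II because $M_{22}(0)\neq0$. The identity $M_{22}=z^\delta M_{12}$ reads $1-(1-\theta)z=\theta z^{\delta+1}$, and it forces $\theta=1$. For (25) with $\theta=1$, the other identity required for type I reads $2-z=z^{-1}$, which is false.

For (1), use the state $(u_{k-1},u_{k-2})$ and the point $x_k=u_{k-1}+\beta_2(u_{k-1}-u_{k-2})$. The state matrix has eigenvalues $1$ and $\beta_1$, and
$$M_{21}=M_{22}=-\frac\lambda{(1-z)(1-\beta_1z)},\qquad M_{11}=M_{12}=z(1+\beta_2-\beta_2z)M_{22}.$$
This is a dissipative scheme with $\delta=\beta_2-1$. It is of type II exactly when $\delta=0$. Type I requires $z^{\beta_2}(1+\beta_2-\beta_2z)\equiv1$, which for $\beta_2\ge0$ means $\beta_2=0$. ∎

In particular, the constant Nesterov momentum $\beta_1=\beta_2\in(0,1)$ admits escaping orbits, however small the momentum and the step. The heavy-ball choice $\beta_2=0$ admits none when $\lambda L$ is small.

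### 4.2. Periodic step sizes

For convex $\Psi$, algorithm (FB) converges with any steps in a compact subset of $(0,2/L)$ [7]. This property is lost for convex sums.

**Theorem 12.** *Let $(\lambda_k)$ be a nonconstant periodic sequence of positive numbers. Use the step $\lambda_k$ at iteration $k$, either in (FB), or in (IFB) with $a\lambda_k<1$ for all $k$. For every $L>0$, there are potentials with the properties listed in Theorem 1 and an orbit satisfying (3).*

When $L$ is small, each value $\lambda_k$, used as a constant step, gives weak convergence to $0$ on the same problem.

*Proof.* Let $T$ be the period, and put $m=L/3$. We look for $\Theta=\Lambda F$ and for an orbit on which $\nabla\Psi(u_k)=-mu_k+p_k$. Write $g_k=\nabla\Theta(u_k)$. With $v_k=by_k-(a+m)u_k$, algorithm (IFB) becomes
$$\begin{cases}(1+m\lambda_k)(u_{k+1}-u_k)=\lambda_k(v_k+p_{k+1}-g_{k+1}),\\ (1+b\lambda_k)v_{k+1}=v_k-(a+m)(u_{k+1}-u_k)-b\lambda_kp_{k+1}.\end{cases}\tag{26}$$
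For (FB), the second line is replaced by $v_{k+1}=-p_{k+1}$. We treat $p$ as a control.

*Step 1: a reference motion.* Consider the scalar system (26) with $p=0$ and $g=-\Lambda$, where $\Lambda>0$. For (IFB) it gives
$$(1+b\lambda_k)(v_{k+1}+\Lambda)=\frac{1-a\lambda_k}{1+m\lambda_k}(v_k+\Lambda)+b\lambda_k\Lambda .$$
This recursion is contractive and has positive coefficients. It therefore has a periodic solution $\bar v_k$, proportional to $\Lambda$, with $\bar v_k+\Lambda>0$. For (FB), take $\bar v_k=0$.

Choose $\Lambda$ so that the positive increments of $u_k$ sum to $T$ over one period. We obtain a scalar solution $(t_k,\bar v_k)$ such that $t_k-k$ is periodic and $t_{k+1}-t_k\ge d$ for some $d>0$. By Lemma 2 a), the *reference states* $(\gamma(t_k),\bar v_k\gamma'(k))$ satisfy (26) with $p_k=0$ and $g_k=-\Lambda\gamma'(k)$, up to errors $o(\nu_k)$.

*Step 2: controllability.* When $g=0$, a step of size $\lambda$ preserves a linear form $W_\lambda$ of the scalar state, whatever the control. This form is
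$$W_\lambda=(1-a\lambda)u+(1+b\lambda)y\ \text{ for (IFB)},\qquad W_\lambda=(1+m\lambda)u+\lambda v\ \text{ for (FB)}.$$
Distinct steps give nonproportional forms.

Take two consecutive steps $\lambda\ne\lambda'$, and start from the zero state. A unit control at the first step produces a nonzero state in $\ker W_\lambda$. Thus $W_{\lambda'}\ne0$ at that state, and also after the second step. A unit control at the second step alone produces a nonzero state in $\ker W_{\lambda'}$. The two final states are linearly independent.

Divide the iterations into blocks of length $T$ that end with these two steps. On each block, the linear map from the controls to the final state is onto. Fix a right inverse of this map. It acts on $\ell^2$-valued data as well.

*Step 3: an exact orbit.* Consider a block with large indices, starting at its reference state. Let $\mathcal G$ be the set of inputs $(g_k)$ on this block that satisfy
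$$\|g_k+\Lambda\gamma'(k)\|\le3\Lambda\sqrt\alpha\,\nu_k .$$
For $g\in\mathcal G$, use the right inverse to choose $p$ so that the block also ends at its reference state. Then $p$ and $u$ are affine, $C$-Lipschitz functions of $g$, and
$$\|p_k\|+\|u_k-\gamma(t_k)\|\le C\sqrt\alpha\,\nu_k.\tag{27}$$
Here $C$ is independent of $\alpha$, of $L_F$ and of the block, provided the block is late enough.

Choose $\alpha<1/2$ so small that $C\sqrt\alpha\le\min\{d/20,\,md/(6C_0)\}$. Choose $L_F$ with $\Lambda L_F\le\min\{m,1/(2C)\}$. By Lemma 2 b), on every sufficiently late block the map $g\mapsto(\Lambda\nabla F(u_k))_k$ sends $\mathcal G$ into itself. It is a contraction, so it has a fixed point. Concatenating the blocks gives a solution of (26) that satisfies (27) and $g_k=\nabla\Theta(u_k)$.

By Lemma 4, the balls $B(u_k,d\nu_k/3)$ are eventually disjoint. Lemma 3 then gives $\psi$ with $\|\nabla^2\psi\|\le m/2$ and $\nabla\psi(u_k)=p_k$ for large $k$. Take
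$$\Psi=-\tfrac m2\|\cdot\|^2+\psi,\qquad\Phi=\Theta-\Psi,$$
and start the orbit at a large multiple of $T$. The stated properties follow as in Section 2.4. ∎

## 5. Conclusion

Among dissipative schemes with small steps, the boundedness result of [3] for convex sums holds exactly for the schemes of types I and II. It fails for the usual relaxation, for constant Nesterov momentum, and for the Douglas–Rachford algorithm. It also fails for (IFB) under every nonconstant periodic choice of admissible steps.

The escaping orbits live in infinite dimension. However, any finite part of such an orbit is preserved when the potentials are restricted to the span of the initial state and of the gradients used so far. The failing schemes therefore admit no dimension-free $O(1/k)$ estimate on Euclidean spaces either.

Three questions are not settled here:

1. the exact growth exponent of a failing scheme, and even its order in $L$ when the lag is an integer;
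2. the largest admissible value of $L_0$ for a given scheme of type II;
3. the classification of methods with time-dependent coefficients, or with more than two evaluations per iteration.
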